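# On the Convergence of the Primal-Dual Hybrid Gradient Algorithm with a Freely Varying Primal Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, You, and Yuan proved that the primal-dual hybrid gradient algorithm (PDHG) converges for every constant primal step size if the primal function is strongly convex and the dual step size is below an explicit bound. We determine how much of this freedom remains when the primal step changes arbitrarily between iterations. Keeping their assumptions, we let the primal proximal matrices be any symmetric matrices with spectra in a fixed interval. We give a closed-form condition on the interval that is necessary and sufficient for convergence on all such problems. When it holds, an ergodic O(1/k) rate holds too. When it fails, a planar quadratic problem is a counterexample. The result also gives the exact relative error that constant-step PDHG tolerates in its primal subproblem, and it covers extrapolated PDHG under a stronger dual step bound. For scalar step sizes the condition is sharp within a factor of 5, and within a factor tending to π/2 for small primal steps.

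**Key words.** primal-dual hybrid gradient algorithm, saddle-point problem, variable metric, relative error, counterexample

**AMS subject classifications.** 90C25, 65K10, 94A08

## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \Phi(x,y):=\theta_1(x)-y^TAx-\theta_2(y). \tag{1.1}$$

The sets $\mathcal X\subseteq\Re^n$ and $\mathcal Y\subseteq\Re^m$ are closed and convex, and $\theta_1,\theta_2$ are finite convex functions, possibly nonsmooth. For $\tau,\rho>0$, let $\mathcal P(\tau,\rho)$ be the class of such problems, in all dimensions, for which a saddle point exists, $\theta_1-\frac\tau2\|\cdot\|^2$ is convex on $\mathcal X$, and $\|A\|^2\le\rho$.

From a starting point in $\mathcal X\times\mathcal Y$, we run

$$\begin{cases}x^{k+1}=\arg\min\{\Phi(x,y^k)+\frac12(x-x^k)^TR_k(x-x^k)\mid x\in\mathcal X\},\\ y^{k+1}=\arg\max\{\Phi(x^{k+1}+\alpha(x^{k+1}-x^k),y)-\frac s2\|y-y^k\|^2\mid y\in\mathcal Y\},\end{cases} \tag{1.2}$$

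where $s>0$, $\alpha\ge0$, and each $R_k$ is symmetric. With $R_k=rI$, the case $\alpha=0$ is the PDHG of Zhu and Chan [19], and $\alpha=1$ is the method of Chambolle and Pock [5]. Matrices arise in preconditioning [13].

For $\alpha=0$, He, You, and Yuan [9] proved convergence and an ergodic $O(1/k)$ rate whenever $s>\rho/\tau$. Their theorem places no restriction on the constant $r>0$. Since every value is safe, one may hope to choose a new value at each iteration by any rule at all. We therefore assume only that

$$aI\preceq R_k\preceq bI\qquad\forall k. \tag{1.3}$$

Define

$$\ell=\frac\rho s,\qquad c=\frac\tau2-\frac{(1+2\alpha)\ell}4,\qquad \sigma=\frac{\tau+\alpha\ell}{\sqrt\ell}. \tag{1.4}$$

Suppose that $s\ge(1+\alpha)\rho/\tau$ and $a>-c$. For $\alpha=0$, this includes all parameters allowed in [9]. Our main result is that (1.2) converges for every problem in $\mathcal P(\tau,\rho)$ and every sequence satisfying (1.3) **if and only if**

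$$\omega:=\sqrt{b+c}-\sqrt{a+c}<\sigma. \tag{1.5}$$

In particular, for $\alpha=0$ and $a\ge0$, the condition $s>\rho/\tau$ of [9] remains sufficient under (1.3) exactly when $(b-a)^2\le2\tau(a+b)$.

The example that attains the threshold uses $2\times2$ matrices $R_k$. For scalar steps $R_k=r_kI$, under the same assumptions, we prove that divergence is possible when $\omega\ge5\sigma$. When $a/\sigma^2$ is large enough, 5 can be replaced by any number above $\pi/2$. We do not determine the exact scalar threshold.

The earlier results on varying steps that we know constrain how the steps evolve. They use asymptotic conditions [2], prescribed updates or line searches [5, 7, 11], or summability-type conditions on changes in the step or metric [4, 6, 8]. The recent enlargements of the step size range in [1, 16] concern constant steps. Inexact subproblems are usually handled by making the errors decay [14] or by adding a correction step [15]. For linear saddle-point systems, sufficient conditions on a fixed inner accuracy are given in [3]. We know of no earlier necessary and sufficient condition for (1.2) under arbitrary variation or under uncorrected relative errors.

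Several of our tools have precedents. Combining subgradient inequalities at different times is the idea of Zames–Falb multipliers [18], brought to optimization algorithms in [10]. Our treatment of (1.3) is a sector argument of the kind behind the circle criterion. Potentials containing function values appear in two-timescale analyses such as [17]. The scalar example uses parametric resonance, the usual mechanism for destabilizing planar switched systems [12].

## 2. Preliminaries

Throughout, $-c<a\le b$ unless stated otherwise. Since $c<\tau/2$, the subproblems in (1.2) have unique solutions. We write

$$h=\sqrt\ell,\qquad \kappa=\frac{1+2\alpha}4,\qquad \mu=\sqrt{(a+c)(b+c)}.$$

Thus $c=\tau/2-\kappa\ell$ and $\sigma h=\tau+\alpha\ell$. Expanding both sides gives

$$(t-a-c)(t-b-c)=(t-\mu)^2-\omega^2t\qquad\forall t\in\Re. \tag{2.1}$$

When discussing one iteration, we drop the index $k$ and mark the index $k+1$ by $+$. The symbol $\Delta$ denotes the change during that iteration, and a bar denotes the midpoint. In particular,

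$$d=\Delta x=x^+-x,\qquad \bar x=\tfrac12(x+x^+).$$

For symmetric $B$ we have $\bar x^TBd=\frac12\Delta(x^TBx)$.

Fix a saddle point $(x^*,y^*)$ with value $\Phi^*$, and put

$$f(x)=\Phi(x^*+x,y^*)-\Phi^*-\tfrac\tau2\|x\|^2,\qquad g(y)=\Phi^*-\Phi(x^*,y^*+y).$$

These functions are set to $+\infty$ outside $\mathcal X-x^*$ and $\mathcal Y-y^*$, respectively. Both are closed, convex, and nonnegative, and both vanish at zero. After translating the saddle point to the origin, the optimality conditions of (1.2) are

$$\xi:=A^Ty-Rd-\tau x^+\in\partial f(x^+),\qquad \eta:=-A(x^++\alpha d)-s\Delta y\in\partial g(y^+). \tag{2.2}$$

We also need an elementary observation.

**Lemma 2.1.** *If $\|p-\frac{a+b}2d\|\le\frac{b-a}2\|d\|$, then $p=Rd$ for some symmetric $R$ with $aI\preceq R\preceq bI$.*

*Proof.* Let $e=p-\frac{a+b}2d$. If $e=0$, take $R=\frac{a+b}2I$. Otherwise, let $Q$ be a Householder reflection, or the identity, that maps $d/\|d\|$ to $e/\|e\|$. Take $R=\frac{a+b}2I+\frac{\|e\|}{\|d\|}Q$. ∎

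## 3. The nonconvergence of PDHG with varying primal steps

### 3.1. An illustrative example

Let $\Phi(x,y)=0.6x^2-xy$ on $\Re\times\Re$, with $\alpha=0$ and $s=1$. Here $\rho/\tau=5/6<s$, so every constant $r>0$ gives convergence to $(0,0)$. The scheme is

$$x^{k+1}=\frac{r_kx^k+y^k}{r_k+1.2},\qquad y^{k+1}=y^k-x^{k+1}.$$

Let $r_k$ run periodically through $0.05,\ 5.2,\ 10$. The iterates then cycle:

$$(-5,9)\to(7,2)\to(6,-4)\to(5,-9)\to(-7,-2)\to(-6,4)\to(-5,9).$$

To locate the onset of this behavior, we use the following member of $\mathcal P(\tau,\rho)$:

$$\Phi(x,y)=\tfrac\tau2\|x\|^2-\sqrt\rho\,y^Tx,\qquad\mathcal X=\mathcal Y=\Re^n. \tag{3.1}$$

**Lemma 3.1.** *For (3.1), put $q=\sqrt\rho\,y+2\kappa\ell x$. Then (1.2) is equivalent to*

$$(R+cI)d+\sigma h\,\bar x=\bar q,\qquad \Delta q=-h^2\bar x. \tag{3.2}$$

*Proof.* The dual update is $\sqrt\rho\,\Delta y=-\ell(\bar x+2\kappa d)$, which is the second equation. Given that equation,

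$$\bar q=q-\tfrac\ell2\bar x=\sqrt\rho\,y+\alpha\ell\bar x-\kappa\ell d.$$

The primal update is $\sqrt\rho\,y=Rd+\tau\bar x+\frac\tau2d$, and it is therefore equivalent to the first equation. ∎

Thus PDHG on (3.1) is the implicit midpoint rule for an oscillator with mass $R+cI$ and damping $\sigma$. This explains the constants in (1.4).

### 3.2. An example at the threshold

**Theorem 3.2.** *Let $s>0$, $\alpha\ge0$, and $\omega\ge\sigma$. For problem (3.1) with $n=2$, some sequence satisfying (1.3) produces a bounded nonconvergent orbit of (1.2). If $\omega>\sigma$, some such sequence produces an exponentially growing orbit.*

*Proof.* Identify $\Re^2$ with $\mathbb C$. For a nonreal number $\chi$, define

$$\zeta=\frac{2\chi+h}{2\chi-h},\qquad x^k=\zeta^k,\qquad q^k=-h\chi\zeta^k.$$

Then $d=h\bar x/\chi$, so the second equation in (3.2) holds. The first becomes

$$(R+cI)d=Md,\qquad M:=-\chi(\chi+\sigma).$$

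By Lemma 2.1, a suitable $R$ exists at every iteration if $M$ lies in the closed disc with diameter $[a+c,b+c]$.

Take $\chi=i\sqrt\mu$, so that $M=\mu-i\sigma\sqrt\mu$. By (2.1),

$$\Big|M-c-\frac{a+b}2\Big|^2-\Big(\frac{b-a}2\Big)^2=(\mu-a-c)(\mu-b-c)+\sigma^2\mu=\mu(\sigma^2-\omega^2)\le0.$$

Hence $M$ is in the disc. Since $|\zeta|=1$ and $\zeta\ne1$, the orbit is bounded and does not converge.

If $\omega>\sigma$, then $M$ is interior to the disc. We may then take $\chi=\epsilon+i\sqrt\mu$ with small $\epsilon>0$, which gives $|\zeta|>1$. ∎

### 3.3. Scalar step sizes

**Theorem 3.3.** *Let $\alpha\ge0$ and $s\ge(1+\alpha)\rho/\tau$. Suppose that either*

1. *$\omega\ge5\sigma$, or*
2. *$\omega\ge\Lambda\sigma$ for some $\Lambda>\pi/2$, and $(a+c)/\sigma^2$ exceeds a sufficiently large constant depending only on $\Lambda$.*

*Then, for problem (3.1) with $n=1$, some sequence $r_k\in[a,b]$ taking only two values produces an exponentially growing orbit of (1.2).*

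*Proof.* We first describe one step. Suppose that $r+c=\beta^2+\sigma^2/4$ with $\beta>0$, and introduce the complex coordinate

$$Z_\beta=\frac qh-\frac\sigma2x+i\beta x.$$

Equations (3.2) give $\Delta Z_\beta=-h(Z_\beta+Z_\beta^+)/(\sigma+2i\beta)$. Therefore the step multiplies $Z_\beta$ by

$$\frac{\sigma-h+2i\beta}{\sigma+h+2i\beta}=\exp\int_{\sigma-h}^{\sigma+h}\frac{-t+2i\beta}{t^2+4\beta^2}\,dt.$$

The assumption on $s$ gives $h\le\sigma$. The step thus rotates $Z_\beta$ by a fixed angle $\varphi\in(0,\sigma/\beta]$. Also, $1/(t^2+4\beta^2)$ decreases on the interval of integration, whose midpoint is $\sigma$. It follows that

$$\int_{\sigma-h}^{\sigma+h}\frac{t\,dt}{t^2+4\beta^2}\le\sigma\int_{\sigma-h}^{\sigma+h}\frac{dt}{t^2+4\beta^2}=\frac\sigma{2\beta}\varphi.$$

So $\log|Z_\beta|$ loses at most $\sigma/(2\beta)$ per radian of rotation.

Now take $\beta_1\ge2\sigma$ and $\beta_2=\beta_1+\Lambda\sigma$. Put

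$$K=\beta_2/\beta_1,\qquad \epsilon_j=\sigma/(2\beta_j),\qquad \epsilon=\epsilon_1+\epsilon_2\le\tfrac12.$$

Start with $Z_{\beta_1}\neq0$ of argument within $\epsilon_2$ of $0$, and perform two phases.

*First phase.* Use $\beta_1$ until the argument is within $\epsilon_1$ of $\pi/2$. This occurs because each rotation is at most $2\epsilon_1$. Then change to the coordinate $Z_{\beta_2}$, which multiplies the imaginary part by $K$ and moves the argument toward $\pi/2$. If the angular deviation before the change is $\vartheta$, the weighted arithmetic-geometric mean inequality shows that the squared modulus is multiplied by

$$K^2\cos^2\vartheta+\sin^2\vartheta\ge K^{2\cos^2\vartheta}\ge K^{2(1-\epsilon_1^2)}.$$

*Second phase.* Use $\beta_2$ until the argument is within $\epsilon_2$ of $\pi$, and change back to $Z_{\beta_1}$. This moves the argument toward $\pi$. With $\vartheta$ now the deviation from $\pi$, the squared modulus is multiplied by

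$$\cos^2\vartheta+K^{-2}\sin^2\vartheta\ge K^{-2\epsilon_2^2}.$$

The starting condition holds again up to sign, so the two phases can be repeated indefinitely. Each phase has boundedly many steps and rotates by at most $\pi/2+\epsilon$. Each repetition therefore increases $\log|Z_{\beta_1}|$ by at least

$$(1-\epsilon^2)\log K-\epsilon(\pi/2+\epsilon).$$

Since $\log K\ge2(K-1)/(K+1)=4\Lambda K\epsilon/(1+K)^2$, exponential growth follows if

$$(1-\epsilon^2)\frac{4\Lambda K}{(1+K)^2}>\frac\pi2+\epsilon. \tag{3.3}$$

In case 2, choose $\beta_1^2=a+c-\sigma^2/4$. Then

$$\sqrt{\beta_2^2+\sigma^2/4}\le\sqrt{a+c}+\Lambda\sigma\le\sqrt{b+c},$$

so both step parameters lie in $[a,b]$. As $(a+c)/\sigma^2\to\infty$, we have $K\to1$ and $\epsilon\to0$, and (3.3) holds.

In case 1, take $\Lambda=2.8$. If $a+c\ge17\sigma^2/4$, choose $\beta_1$ as above. Otherwise choose $\beta_1=2\sigma$, which is admissible because $\beta_2^2+\sigma^2/4<25\sigma^2\le b+c$. In both situations $K\le2.4$ and $\epsilon<0.36$. The left side of (3.3) then exceeds 2, and the right side is less than 2. ∎

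For fixed $s$ and $\epsilon>0$, the interval $[r,(1+\epsilon)r]$ satisfies case 1 once $r$ is large. Thus, however small the dual step, PDHG can diverge by switching between two primal step sizes whose ratio is arbitrarily close to one.

## 4. The convergence of PDHG with varying primal steps

We now show that no problem in $\mathcal P(\tau,\rho)$ fails before the planar example does.

### 4.1. Additional assumptions

Throughout this section the problem belongs to $\mathcal P(\tau,\rho)$, condition (1.3) holds, and

$$s\ge\frac{(1+\alpha)\rho}\tau,\qquad\omega<\sigma. \tag{4.1}$$

The first inequality implies $c\ge\ell/4>0$, so every $a\ge0$ is allowed. It also gives

$$\lambda:=\frac{\tau-(1+\alpha)\ell}{2\ell}\ge0.$$

We put $\gamma:=\lambda+\alpha+\frac12=\sigma/(2h)$.

We use the translated coordinates of section 2. For the analysis only, define

$$z^+=\frac{y^++\alpha z}{1+\alpha},\qquad v^+=z^+-z,\qquad w=Ax+sv,\qquad Y=sy-\lambda Ax,$$

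with $z^0=y^0$ and $v^0=0$. Then $y=z+\alpha v$ at every iteration. Hence $\Delta y=v^++\alpha\Delta v$, and (2.2) yields

$$-\eta=w^++\alpha\Delta w. \tag{4.2}$$

Finally, put

$$\hat x=x^++(\lambda+\alpha)d=\bar x+\gamma d,\qquad \tilde x=\tfrac12\hat x+\lambda x=(\lambda+\tfrac12)\bar x+\kappa d.$$

### 4.2. The descent property

The distance that contracts in [9] depends on $r$. The following three lemmas replace it by a potential that is common to all matrices in (1.3).

**Lemma 4.1.** *Every iteration satisfies*

$$\xi^T\hat x+\eta^T(y^++\lambda v^+)\ge\Delta\big[(\lambda+\alpha)f(x)+\lambda g(z)\big]. \tag{4.3}$$

*Proof.* Zero minimizes $f$ and $g$, so $\xi^Tx^+\ge0$ and $\eta^Ty^+\ge0$. The subgradient inequality gives $\xi^Td\ge f(x^+)-f(x)$. Since $v^+=(y^+-z)/(1+\alpha)$, it also gives

$$\eta^Tv^+\ge\frac{g(y^+)-g(z)}{1+\alpha}\ge g(z^+)-g(z),$$

where the last step uses convexity. Add these four inequalities with weights $1$, $1$, $\lambda+\alpha$, and $\lambda$. ∎

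**Lemma 4.2.** *The quantity $J:=-\eta^T(y^++\lambda v^+)-y^TA\hat x$ satisfies*

$$sJ\ge\tfrac12\Delta\big[\|Y\|^2+\alpha(1+\lambda)\|w\|^2\big]+(\lambda+\tfrac12)\|w^+\|^2-(A\hat x)^TA\tilde x. \tag{4.4}$$

*Proof.* By (2.2), $Y^++\eta=Y-A\hat x$. Taking squared norms gives

$$-\eta^TY^+-Y^TA\hat x=\tfrac12\Delta\|Y\|^2+\tfrac12\|\eta\|^2-\tfrac12\|A\hat x\|^2.$$

We also have $s(y^++\lambda v^+)=Y^++\lambda w^+$ and $sy=Y+\lambda Ax$. Consequently,

$$sJ=\tfrac12\Delta\|Y\|^2+\tfrac12\|\eta\|^2-\lambda\eta^Tw^+-(A\hat x)^TA\tilde x.$$

By (4.2),

$$\tfrac12\|\eta\|^2-\lambda\eta^Tw^+=(\lambda+\tfrac12)\|w^+\|^2+\alpha(1+\lambda)(w^+)^T\Delta w+\tfrac{\alpha^2}2\|\Delta w\|^2.$$

Now use $(w^+)^T\Delta w\ge\frac12\Delta\|w\|^2$. ∎

**Lemma 4.3.** *Let*

$$B=\ell I-\tfrac1sA^TA\succeq0,\qquad H=\big(\mu+\tfrac{\sigma^2}4\big)I+\big(\gamma(\lambda+\tfrac12)+\kappa\big)B\succ0.$$

*Then*

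$$(Rd+\tau x^+)^T\hat x-\tfrac1s(A\hat x)^TA\tilde x\ge\tfrac12\Delta\|x\|_H^2+\frac{\sigma-\omega}2\Big(\frac{a+c}h\|d\|^2+h\|\bar x\|^2\Big). \tag{4.5}$$

*Proof.* Put $P=(R+cI)d$. The identities $c=\tau/2-\kappa\ell$ and $\tau-\ell(\lambda+\frac12)=\sigma h/2$ give

$$Rd+\tau x^+-\ell\tilde x=P+\tfrac{\sigma h}2\bar x.$$

The left side of (4.5) therefore equals $(P+\frac{\sigma h}2\bar x)^T\hat x+\hat x^TB\tilde x$.

Expanding the second term and dropping nonnegative multiples of $\bar x^TB\bar x$ and $d^TBd$, we get

$$\hat x^TB\tilde x\ge\big(\gamma(\lambda+\tfrac12)+\kappa\big)\bar x^TBd.$$

Since $\gamma=\sigma/(2h)$, the first term equals

$$\big(\mu+\tfrac{\sigma^2}4\big)\bar x^Td+\frac\sigma2\Big(\frac{P^Td}h+h\|\bar x\|^2\Big)+(P-\mu d)^T\bar x.$$

Applying (2.1) to the eigenvalues of $R+cI$ gives $\|P-\mu d\|^2\le\omega^2P^Td$. Hence

$$|(P-\mu d)^T\bar x|\le\frac\omega2\Big(\frac{P^Td}h+h\|\bar x\|^2\Big).$$

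Combine these estimates with $P^Td\ge(a+c)\|d\|^2$ and $\bar x^THd=\frac12\Delta\|x\|_H^2$. ∎

**Theorem 4.4.** *Under the assumptions of section 4.1, the nonnegative quantity*

$$V=\tfrac12\|x\|_H^2+\tfrac1{2s}\|sy-\lambda Ax\|^2+\tfrac{\alpha(1+\lambda)}{2s}\|w\|^2+(\lambda+\alpha)f(x)+\lambda g(z)$$

*satisfies*

$$V^+\le V-\frac{\sigma-\omega}2\Big(\frac{a+c}h\|d\|^2+h\|\bar x\|^2\Big)-\frac{2\lambda+1}{2s}\|w^+\|^2. \tag{4.6}$$

*Proof.* By (2.2), the negative of the left side of (4.3) is $(Rd+\tau x^+)^T\hat x+J$. Bound this from below using (4.4) and (4.5), and collect the differences into $\Delta V$. ∎

### 4.3. Convergence

**Theorem 4.5.** *Under the assumptions of section 4.1, the sequence generated by (1.2) converges to a saddle point of (1.1).*

*Proof.* By (4.6), the iterates are bounded. Sum (4.6), and use $x^+=\bar x+d/2$, $sv^+=w^+-Ax^+$, $v^0=0$, and $\Delta y=v^++\alpha\Delta v$. This gives

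$$\sum_{k\ge0}\big(\|x^{k+1}\|^2+\|w^{k+1}\|^2+\|x^{k+1}-x^k\|^2+\|y^{k+1}-y^k\|^2\big)\le C_0V^0, \tag{4.7}$$

where $C_0$ depends only on $\tau,\rho,s,\alpha,a,b$.

In particular, $x^k\to0$ and $w^k\to0$. In (2.2), the vectors $\xi$ are bounded and the vectors $\eta$ tend to zero. The inequalities

$$0\le f(x^+)\le\xi^Tx^+,\qquad 0\le g(y^+)\le\eta^Ty^+$$

then show that $f(x^k)\to0$ and $g(y^k)\to0$. Since $g(z^+)\le(g(y^+)+\alpha g(z))/(1+\alpha)$, we also have $g(z^k)\to0$. Thus

$$V^k-\tfrac s2\|y^k\|^2\to0. \tag{4.8}$$

Let $y^\infty$ be a cluster point of $\{y^k\}$. Passing to the limit in (2.2) gives $A^Ty^\infty\in\partial f(0)$ and $0\in\partial g(y^\infty)$. Hence $(0,y^\infty)$ is a saddle point.

Repeat the argument with this saddle point as the origin. By (4.8), the corresponding $V^k$ tends to zero along a subsequence. It is nonincreasing, so it tends to zero along the whole sequence. Using (4.8) again proves convergence. ∎

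### 4.4. Convergence rate

**Theorem 4.6.** *Under the assumptions of section 4.1, let $(x_t,y_t)=\frac1{t+1}\sum_{k=0}^t(x^{k+1},y^{k+1})$. There is a constant $C$, depending only on $\tau,\rho,s,\alpha,a,b$, such that*

$$\Phi(x_t,y')-\Phi(x',y_t)\le\frac{s\|y'-y^0\|^2+CV^0}{t+1}\qquad\forall(x',y')\in\mathcal X\times\mathcal Y. \tag{4.9}$$

*Proof.* We continue in translated coordinates. By (2.2), $-Rd-A^T\Delta y$ is a subgradient at $x^+$ of $\Phi(\cdot,y^+)$ restricted to $\mathcal X$. Strong convexity gives

$$\Phi(x^+,y^+)-\Phi(x',y^+)\le\tfrac1{2\tau}\|Rd+A^T\Delta y\|^2.$$

Put $\tilde y=y+\alpha Ax/s$. The dual condition in (2.2) and Young's inequality give

$$\begin{aligned}\Phi(x^+,y')-\Phi(x^+,y^+)&\le s(\Delta\tilde y)^T(y'-y^+)\\&=s(\Delta\tilde y)^T(y'-\tilde y^+)+\alpha(\Delta\tilde y)^TAx^+\\&\le-\tfrac s2\Delta\|y'-\tilde y\|^2+\tfrac{\alpha^2\ell}2\|x^+\|^2.\end{aligned}$$

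Add the two bounds and sum over $k=0,\dots,t$. The terms that do not telescope are bounded by (4.7). Moreover,

$$\tfrac s2\|y'-\tilde y^0\|^2\le s\|y'-y^0\|^2+\alpha^2\ell\|x^0\|^2,\qquad \|x^0\|^2\le 8V^0/\sigma^2.$$

Jensen's inequality now gives (4.9). ∎

By convexity, the left side of (4.9) dominates the variational inequality measure used in [9, Theorem 4.7]. The $O(1/k)$ rate in that measure therefore holds throughout the region (4.1).

## 5. Exact thresholds

Theorems 3.2 and 4.5 together prove the main result.

**Theorem 5.1.** *Let $\alpha\ge0$, $s\ge(1+\alpha)\rho/\tau$, and $-c<a\le b$. The scheme (1.2) converges for every problem in $\mathcal P(\tau,\rho)$, every starting point, and every sequence satisfying (1.3) if and only if (1.5) holds.*

We first apply it to the step size condition of [9].

**Corollary 5.2.** *Let $\alpha=0$ and $0\le a\le b$. The convergence in Theorem 5.1 holds for every $s>\rho/\tau$ if and only if $(b-a)^2\le2\tau(a+b)$.*

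*Proof.* As $s$ increases, $\omega$ is nonincreasing and $\sigma$ is strictly increasing. By continuity, (1.5) holds for every $s>\rho/\tau$ exactly when $\omega\le\sigma$ at $s=\rho/\tau$. That inequality reads

$$\sqrt{b+\tau/4}\le\sqrt{a+\tau/4}+\sqrt\tau,$$

or $b-a-\tau\le\sqrt{\tau^2+4a\tau}$. As $b-a-\tau\ge-\tau$, squaring gives the stated equivalent form. ∎

Next, keep $r\ge0$ and $s$ constant, but solve the primal subproblem inexactly. Accept any $x^{k+1}\in\mathcal X$ for which

$$\operatorname{dist}\big(0,\ \partial\theta_1(x^{k+1})+N_{\mathcal X}(x^{k+1})-A^Ty^k+r(x^{k+1}-x^k)\big)\le\delta\|x^{k+1}-x^k\|, \tag{5.1}$$

where $N_{\mathcal X}$ is the normal cone and $\delta\geq0$. The dual update remains exact.

**Corollary 5.3.** *Let $\alpha\ge0$ and $s\ge(1+\alpha)\rho/\tau$. All sequences generated with (5.1) converge to saddle points, on all problems in $\mathcal P(\tau,\rho)$, if and only if*

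$$\delta<\delta^*:=\begin{cases}r+c,&r+c\le\sigma^2/2,\\ \sigma\sqrt{r+c-\sigma^2/4},&r+c>\sigma^2/2.\end{cases}$$

*Proof.* Suppose that $\delta<r+c$. By Lemma 2.1, the sequences allowed by (5.1) are exactly those of (1.2) and (1.3) with $a=r-\delta$ and $b=r+\delta$. Condition (1.5) becomes

$$2(r+c)-2\sqrt{(r+c)^2-\delta^2}<\sigma^2,$$

which is equivalent to $\delta<\delta^*$.

If $\delta\ge r+c$, then $\delta\ge\delta^*$, and the steps with $R=-cI$ satisfy (5.1). By Lemma 3.1, these admit the nonconvergent orbit $x^k=(-1)^k$, $q^k=0$. ∎

For fixed $s$, the tolerance $\delta^*$ grows only like $\sqrt r$. Hence no fixed positive ratio $\delta/r$ is safe for all $r$.

Finally, the threshold is also sharp for the application discussed in [9], total variation denoising. There $\theta_1(x)=\frac\tau2\|x-x_{\rm obs}\|^2$, $\theta_2=0$, $\mathcal X=\Re^n$, and $\mathcal Y$ is a product of unit discs. The matrix is $A=-\nabla$, with forward differences and Neumann boundary conditions, so $\|A\|^2\le8$.

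**Corollary 5.4.** *Let $\alpha\ge0$ and $s\ge8(1+\alpha)/\tau$, evaluate (1.4) and (1.5) with $\rho=8$, and let $-c<a\le b$. If $\omega<\sigma$, then (1.2) converges under (1.3) for every total variation denoising problem. If $\omega>\sigma$, it can fail to converge on $N\times N$ images for every sufficiently large $N$.*

*Proof.* The first assertion follows from Theorem 4.5. For the second, take $x_{\rm obs}=0$. The eigenvalues of $A^TA$ are

$$4\sin^2\frac{\pi i}{2N}+4\sin^2\frac{\pi j}{2N},\qquad0\le i,j<N.$$

The pairs $(N-1,N-2)$ and $(N-2,N-1)$ give a plane $E$ of eigenvectors with a common eigenvalue $\rho_N\to8$. For large $N$, the inequalities $a>-c$ and $\omega>\sigma$ remain true with $\rho_N$ in place of 8.

On the invariant subspace $E\times AE$, the problem without the dual constraint is isometric to (3.1) with $\rho=\rho_N$. Take the bounded nonconvergent orbit of Theorem 3.2, and extend its matrices by $aI$ on $E^\perp$. Scale the orbit so that all dual iterates lie in the interior of $\mathcal Y$. It is then also an orbit for the constrained problem. ∎

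## 6. Conclusions

For a strongly convex primal function and a constant dual parameter $s\ge(1+\alpha)\rho/\tau$, the primal metric of PDHG may vary arbitrarily within $[a,b]$ exactly when $\sqrt{b+c}-\sqrt{a+c}<\sigma$. A planar quadratic problem attains this threshold, so constraints, nonsmoothness, and dimension do not lower it.

Three questions remain open. For scalar steps, our bounds place the critical value of $\omega/\sigma$ between 1 and 5, and asymptotically between 1 and $\pi/2$ as $a/\sigma^2\to\infty$, but they do not identify it. For $s<(1+\alpha)\rho/\tau$, we have shown only that (1.5) is necessary. We have also not treated variation of the dual step.
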